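# Nonparametric estimation of the marginal effect in fixed-effect panel data models with singular within variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient of an unknown regression function in a panel with individual and time effects and strictly exogenous regressors. Only $k$ of the $d$ regressors move freely over time. Changes in the others are tied to them by a level-dependent linear relation, such as a budget identity, so the usual local rank condition fails. We impose density and moment conditions on small moves, Hölder smoothness $s>\max(1,d/2)$, and $2\le T\le n^\gamma$ with $\gamma<2s/d-1$. At regular points, the directions that can be estimated locally are exactly those spanned by the feasible directions of movement and their iterated Lie brackets. For $k\ge2$ this generically includes every direction. We obtain the minimax rate in each direction. If $k\ge3$, a direction reached only through brackets has the same rate as if all $d$ regressors moved freely. If $k=2$ and the relation holds up to second order, the loss is at most a logarithmic factor, whose order we determine. A single linear estimator attains these rates without knowing the relation.

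*Keywords:* Fixed effects, Lie bracket, Local within transformation, Marginal effect, Minimax rate, Panel data

## 1. Introduction

Fixed effects protect a panel regression against unobserved heterogeneity, at the price that only variation within individuals can be used. The nonparametric literature, e.g., [10,12,14,16,18,21], has accordingly concentrated on regressors that vary over time in all directions. The requirement is most visible in the estimator of Lee, Mukherjee and Ullah [14]. They estimate the gradient at a point by subtracting kernel-weighted time averages and inverting the resulting local within covariance matrix. Their theory covers long panels of mixing regressors whose values at two dates have a bounded joint density. It is natural to conclude that a marginal effect cannot be learned in a direction in which nobody moves.

Such directions arise whenever there are fewer shocks than regressors. A household's cash falls by the price times the quantity it buys. A book value rises by the cost of additions. A chain-linked index changes by a share-weighted sum of price changes. In each case the levels can have a joint density, because they depend on history, while the changes obey a linear relation. No household changes its cash from one date to the next with prices and holdings fixed, yet that is the change which defines the marginal effect of cash.

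In this paper we determine which marginal effects survive such a relation and how accurately they can be estimated. Suppose that $k$ of the $d$ regressors move freely, by amounts of order $\delta$. The feasible moves then define $k$ vector fields. We show that a directional derivative can be estimated from a neighborhood of the point if and only if the direction is spanned by these fields and their iterated Lie brackets.

More precisely, let $N=nT$ and let the regression function have smoothness $s$. For $k\ge3$, the minimax root mean squared error in every such direction is of order

$$
N^{-(s-1)/(2s+d)}+(N\delta^2)^{-(s-1)/(2s+d-2)} .
$$

This is also the rate when all $d$ regressors move. It depends neither on $k$ nor on how many brackets are needed to reach the direction. For $k=2$, in directions that need a bracket, $N\delta^2$ must be divided by its logarithm. For $k=1$ there are no new directions. As a consequence, two periods and two freely moving regressors generically suffice to estimate the whole gradient at Stone's [20] rate for a regression without fixed effects. Kernel estimators with the usual bandwidth cannot achieve this.

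These results need strict exogeneity, $s>\max(1,d/2)$, and $T\le n^\gamma$ with $\gamma<2s/d-1$. They concern points near which the span of the brackets has constant dimension, and they use the conditions on the moves in Assumption A. The case $k=2$ also needs the relation to hold up to second order. Neither stationarity nor mixing is assumed.

Several earlier results are related to ours. Hahn et al. [7] and Graham and Powell [6] study weak within variation in linear and random coefficient models. Jochmans and Weidner [11] express the precision of estimated fixed effects through a graph Laplacian; here the graph is replaced by the space of regressor values. Hall and Yatchew [9] show that data on partial derivatives permit nonlocal averaging. Their directions are coordinate axes, whose brackets vanish, and they also observe the level of the function. Our estimator is Donoho's [5] minimax linear estimator; see also [2]. The new part is the evaluation of its risk and the matching lower bounds. We use the Rashevskii–Chow theorem [1] and comparison of paths as in [4]. Lemma 2 is a local, perturbation-stable counterpart of the spectral gap of Lebeau and Michel [13]. The difference between two and three dimensions goes back to Pólya [17], and it also appears in density estimation for diffusions [3]. To our knowledge, neither the bracket condition nor the resulting rates have been obtained for fixed-effect regression.

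Section 2 describes the model and the estimator, and Section 3 gives the main theorem. Section 4 explains it and compares it with the local within transformation. Section 5 treats a budget constraint, and Section 6 concludes. All proofs are in the Appendix.

## 2. Fixed-effect estimation with singular within variation

For $i\in\{1,\dots,n\}$ and $t\in\{1,\dots,T\}$ we observe $y_{i,t}\in\mathbb R$ and $X_{i,t}\in\mathbb R^d$ satisfying

$$
y_{i,t}=m(X_{i,t})+\eta_i+\tau_t+\varepsilon_{i,t}. \tag{1}
$$

Let $N=nT$ and let $\mathbf X$ collect all the regressors. The parameter is the marginal effect $\beta=v^\top\nabla m(x)$ at a given point $x$, in the direction of a given unit vector $v$.

Split $X_{i,t}=(W_{i,t},Z_{i,t})\in\mathbb R^k\times\mathbb R^{d-k}$, where $1\le k\le d$, and write points of $\mathbb R^d$ as $a=(w,z)$. Fix an infinitely differentiable map $A:\mathbb R^d\to\mathbb R^{(d-k)\times k}$. For a generic individual, let $\Delta$ denote the change from date $t$ to date $t'$, and define $e_{t,t'}$ by

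$$
\Delta Z=A(X_t)\,\Delta W+e_{t,t'}. \tag{2}
$$

We consider designs in which $e_{t,t'}$ is zero or small. An individual at $a$ then moves essentially in the column space $\mathcal V(a)$ of

$$
V(a)=\begin{pmatrix}I_k\\A(a)\end{pmatrix}.
$$

After reordering the regressors, every smooth family of $k$-dimensional subspaces has this form locally.

Regard the columns $V_1,\dots,V_k$ as vector fields. The Lie bracket of two fields is $[U,U']=(\nabla U')U-(\nabla U)U'$. To leading order it is the displacement left by a short round trip along $U$, $U'$, $-U$, $-U'$. Let $\mathcal L(a)\supset\mathcal V(a)$ be the span at $a$ of the $V_j$ and all their iterated brackets.

We suppose that $x$ is *regular*, meaning that $\mathcal L$ has constant dimension $q$ near $x$. Regular points form an open dense set, and $x$ is regular whenever $\mathcal L(x)=\mathbb R^d$. By the Frobenius theorem there is a smooth map $\Psi$ into $\mathbb R^{d-q}$ with $\ker\nabla\Psi=\mathcal L$ near $x$. Its components are the functions of the regressors that feasible paths cannot change. If $q=d$, there is no $\Psi$. Fix an open ball $\mathcal X$ centered at $x$ such that $\Psi$ is defined on a neighborhood of its closure.

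For example, let $k=2$ and $d=3$. If $A=(w_2,w_1)$, then $[V_1,V_2]=0$ and $\Psi=z-w_1w_2$. If $A=(w_2,-w_1)$, then $[V_1,V_2]=(0,0,-2)^\top$ and $\mathcal L=\mathbb R^3$. The local within variation has rank two in both cases, but only in the first will the effect of $z$ be lost.

Let $\mathcal H$ be the Hölder ball of order $s>1$ and radius $L$ on the closure of $\mathcal X$. Its members have derivatives up to order $\lceil s\rceil-1$ bounded by $L$, and those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Let $\mathcal W$ be the space of $n\times T$ arrays $\omega$ with zero row sums and zero column sums such that $\omega_{i,t}=0$ whenever $X_{i,t}\notin\mathcal X$. These weights remove both fixed effects. Their maximal bias is

$$
B(\omega)=\sup_{g\in\mathcal H}\Big|\sum_{i,t}\omega_{i,t}\,g(X_{i,t})-v^\top\nabla g(x)\Big| .
$$

With $|\cdot|$ the Euclidean norm and $\sigma^2$ a bound on the error variance, the estimator is

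$$
\hat\beta=\sum_{i,t}\hat\omega_{i,t}\,y_{i,t},\qquad 
\hat\omega=\arg\min_{\omega\in\mathcal W}\{B(\omega)^2+\sigma^2|\omega|^2\}. \tag{3}
$$

The objective is strictly convex. The estimator uses $\mathcal X$, $s$, $L$ and $\sigma$, but not $A$, $k$ or the size of the moves.

## 3. Statistical properties

The constants $C_0\ge1$ and $\gamma$ below are fixed. The size $\delta$ of a move and the relative size $\kappa$ of the error in (2) may depend on $n$. They satisfy $N^{-1/2}\le\delta\le\kappa\le1$. We put $\mathcal U=[-1,1]^k$.

**Assumption A.**

(i) The restriction of $m$ to the closure of $\mathcal X$ is in $\mathcal H$, with $s>\max(1,d/2)$. The vector of errors satisfies $\mathrm E(\varepsilon\mid\mathbf X)=0$ and $\mathrm{var}(\varepsilon\mid\mathbf X)\preceq\sigma^2I_N$. The effects $\eta_i$ and $\tau_t$ are unrestricted.

(ii) The paths $(X_{i,1},\dots,X_{i,T})$ are iid across $i$, and $2\le T\le n^\gamma$ with $0<\gamma<2s/d-1$.

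(iii) For all $t,t'$ and all Borel sets $S\subset\mathcal X$,

$$
\mathrm E\Big[\Big\{1+\frac{|\Delta X|^4}{\delta^4}+\frac{|e_{t,t'}|^2}{\kappa^2\delta^2}\Big\}\mathbf 1(X_t\in S)\Big]\le C_0\,\mathrm{vol}(S).
$$

(iv) There is a set $\mathcal P$ of at least $T^2/C_0$ pairs $(t,t')$ with the following property. For each pair there are a probability measure $\pi$ and maps

$$
\Phi_{u,\theta}(a)=a+\delta V(a)u+\delta\,(0,r(a,u,\theta)) \tag{4}
$$

such that, for every measurable $H\ge0$,

$$
\mathrm E\,H(X_t,X_{t'})\ge\frac1{C_0}\int_{\mathcal X}\int_{\mathcal U}\int H\{a,\Phi_{u,\theta}(a)\}\,d\pi(\theta)\,du\,da .
$$

Here $r$ is measurable, is continuously differentiable in $(a,u)$, and satisfies $|r|+|\nabla_{(a,u)}r|\le\kappa$.

(v) Almost surely, $\Psi(X_t)=\Psi(X_{t'})$ whenever both points lie in $\mathcal X$.

Condition (iii) says that the regressors have a bounded density, that moves are $O(\delta)$, and that (2) holds up to $O(\kappa\delta)$. Condition (iv) says that all feasible moves of size $\delta$ occur, for a positive fraction of the pairs of dates. The variable $\theta$ can describe the path between the two dates, and $r=0$ is allowed. In particular, $(X_t,X_{t'})$ need not have a density. Condition (v) is empty when $q=d$. It holds when the regressors follow feasible curves in $\mathcal X$, and it accommodates time-invariant regressors.

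For a given law of the regressors, let

$$
\mathcal R(v)=\inf_{\tilde\beta}\sup\{\mathrm E(\tilde\beta-\beta)^2\}^{1/2}.
$$

The supremum is over the regression functions, effects and errors allowed by (i). The infimum is over estimators based on $\mathbf X$ and on the outcomes with $X_{i,t}\in\mathcal X$. They may use the law of the regressors. Define

$$
\rho(\lambda)=N^{-(s-1)/(2s+d)}+\lambda^{-(s-1)/(2s+d-2)} .
$$

**Theorem 1.** *There is $\kappa_0>0$, depending only on $A,x,\mathcal X,\Psi,s$ and $\gamma$, with the following property. Suppose that Assumption A holds with $\kappa\le\kappa_0$. If $k=2$, suppose also that $\kappa\le C_0\delta$. Then, for all large $n$:*

*(a) If $v\notin\mathcal L(x)$, the marginal effect is not identified from the outcomes in $\mathcal X$, and $\mathcal R(v)\asymp1$.*

*(b) If $v\in\mathcal V(x)$, or if $k\ge3$ and $v\in\mathcal L(x)$, then*
$$\mathcal R(v)\asymp\rho(N\delta^2).$$

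*(c) If $k=2$ and $v\in\mathcal L(x)\setminus\mathcal V(x)$, then*
$$\mathcal R(v)\asymp\rho\{N\delta^2/\ln(eN\delta^2)\}.$$

*The implied constants do not depend on $n,T,\delta$ or $\kappa$, and they depend on the law of the regressors only through the fixed quantities in Assumption A. The estimator (3) attains the rates in (b) and (c). The lower bounds in these two parts also hold for estimators that use all the outcomes, with iid normal errors and no time effects.*

The three cases are exhaustive, since $\mathcal L=\mathcal V$ when $k=1$. Part (b) includes $k=d$, so for $k\ge3$ the missing directions of within variation cost only a constant factor. In particular, the rate does not depend on $\kappa$, although $\kappa^2\delta^2$ bounds the order of the smallest local within variance when $k<d$.

The first term of $\rho$ is the rate for a cross section of size $N$ without fixed effects [20]. It is attained in (b) exactly when $\delta\gtrsim N^{-1/(2s+d)}$, and in (c) exactly when $\delta\gtrsim N^{-1/(2s+d)}(\ln N)^{1/2}$.

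The theorem also covers fixed designs with large moves, provided that small moves occur.

**Corollary 1.** *Let $T=2$, let the paths be iid with a law that does not depend on $n$, and let Assumption A(i) hold. Suppose that $Z_2-Z_1=A(X_1)(W_2-W_1)$ exactly and that $\mathcal L(x)=\mathbb R^d$. Suppose that $X_1$ and $X_2$ are bounded and have bounded densities. Suppose also that $(X_1,W_2-W_1)$ has a density bounded away from zero on the product of $\mathcal X$ and a neighborhood of zero. Then $\mathcal R(v)\asymp n^{-(s-1)/(2s+d)}$ for every $v$.*

To see this, take $r=0$, $\mathcal P=\{(1,2)\}$, a small fixed $\delta=\kappa\le\kappa_0$, and then a large $C_0$.

**Remark 1** (*Genericity*). For $k\ge2$ the condition $\mathcal L(x)=\mathbb R^d$ is generic, as is known in control theory [15]. Consider $V_1,\dots,V_k$ together with the first $d-k$ terms of the sequence $[V_1,V_2],[V_1,[V_1,V_2]],\dots$. Their determinant at $x$ is a polynomial in finitely many Taylor coefficients of $A$. It is nonzero when the first column of $A$ vanishes and the second has entries $(w_1-x_1)^j$, $1\le j\le d-k$. The condition can therefore fail only on a proper algebraic set of coefficients.

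**Remark 2** (*Inexact relations*). If (v) is dropped, departures from (2) may identify directions outside $\mathcal L(x)$. The precision is then limited by the size of those departures. Under (ii) and (iii),

$$
\mathcal R(v)\ge c\min\{1,(N\kappa^2\delta^2)^{-1/2}\},\qquad v\notin\mathcal L(x). \tag{5}
$$

By Theorem 1, there is no such limit when the brackets span $\mathbb R^d$.

**Remark 3** (*Confidence interval*). By Chebyshev's inequality, the interval $\hat\beta\pm\{B(\hat\omega)+\sigma|\hat\omega|/\sqrt\alpha\}$ has coverage at least $1-\alpha$ under (i) alone, in every sample size. The proof of Theorem 1 shows that its expected length is $O\{\mathcal R(v)\}$ in cases (b) and (c). The interval is thus valid whether or not the effect is identified, and the researcher need not compute any bracket.

## 4. Discussion

It may be surprising that the number of brackets does not affect the rate. The following picture lies behind the proof.

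A perturbation of $m$ is visible only through its changes within individuals. A bump of width $h$ in $z$ can be disguised by spreading it along the feasible directions. If it can be spread over a level set of $\Psi$, it disappears into the fixed effects. Otherwise it must be cut off somewhere, and the cost is the capacity of a ball of radius $h$ in $\mathbb R^k$. The brackets determine only how far away the cutoff may be placed. For $k\ge3$ the capacity has order $h^{k-2}$ however far away that is, so spreading gains nothing. For $k=2$ it gains a logarithm.

This information is not contained in a kernel window. The local within estimator of [14], with a compactly supported kernel and bandwidth of order $b$, uses only the outcomes whose regressors are within distance $O(b)$ of $x$. The next result applies to every estimator of that kind.

**Proposition 1.** *Let $v\notin\mathcal V(x)$, and let the ball of radius $b$ about $x$ lie in $\mathcal X$. Consider any estimator that uses $\mathbf X$ and only the outcomes with $|X_{i,t}-x|\le b$. Under Assumption A(ii) and (iii), its maximal root mean squared error is at least*

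$$
c\min\big[1,\{N\delta^2b^d(b+\kappa)^2\}^{-1/2}\big].
$$

*In the setting of Corollary 1, it is at least $c\min\{1,(nb^{d+4})^{-1/2}\}$.*

In the setting of Corollary 1, the usual bandwidth is $b\asymp n^{-1/(2s+d)}$ and the minimax risk has order $b^{s-1}$. Proposition 1 gives a lower bound of order $\min(1,b^{s-2})$. Thus the local estimator loses at least a factor $1/b$ if $s\ge2$, and it is not uniformly consistent if $s\le2$. The same lower bound holds for slow moves, when $b\asymp(N\delta^2)^{-1/(2s+d-2)}$ and $\kappa\le b$.

Lee et al. [14] show that a global within transformation followed by a local linear fit is biased, and they localize the transformation. Proposition 1 marks the limit of that remedy. With singular within variation, the optimal weights must link individuals over a region much wider than the smoothing bandwidth.

## 5. Illustration: A budget constraint

Let $W_t=(P_t,K_t)$ contain the prices and holdings of $\bar k$ assets, and let $Z_t$ be cash, so that

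$$
Z_{t+1}-Z_t=-P_t^\top(K_{t+1}-K_t).
$$

Here $k=2\bar k$ and $d=k+1$. The feasible fields are $\partial/\partial P_j$ and $\partial/\partial K_j-P_j\,\partial/\partial z$. Their bracket is $-\partial/\partial z$, so $\mathcal L=\mathbb R^d$ everywhere.

Suppose that $W_t=W_1+\delta\xi_t$, where $\xi=(\xi^P,\xi^K)$ is a random walk with $\xi_1=0$ and $\mathcal N(0,I_k/T)$ steps, independent of $X_1$. Let $X_1$ have a bounded density that is bounded away from zero on a neighborhood of the closure of $\mathcal X$. For $t<t'$,

$$
e_{t,t'}=-\delta^2\sum_{j=t}^{t'-1}(\xi^P_j-\xi^P_t)^\top(\xi^K_{j+1}-\xi^K_j),
$$

and the reverse pair differs from $-e_{t,t'}$ by a product of two increments of $W$. Given $\xi$, the regressor $X_t$ is a volume-preserving affine function of $X_1$. Hence (iii) holds with $\kappa$ a multiple of $\delta$, and for small $\delta$ the density of $X_t$ is bounded away from zero on $\mathcal X$.

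For (iv), take the pairs with $t'-t\ge(T-1)/2$. Let $u=\xi_{t'}-\xi_t$ and let $\theta$ be the bridge between the two dates. Then $X_t$, $u$ and $\theta$ are independent, and the density of $u$ is bounded below on $\mathcal U$. The sum above is a quadratic polynomial in $u$ whose coefficients are functions of $\theta$ with bounded second moments. Restricting $\theta$ to an event of probability at least $1/2$ on which these coefficients are bounded gives (iv), again with $\kappa$ a multiple of $\delta$.

Take $s=3$ and $\delta$ small. The minimax rate for the marginal effect of cash is then as follows.

| Assets | Panel length | Minimax rate |
|---|---|---|
| One | $T\le n^\gamma$, $\gamma<1$ | $N^{-2/9}+\{N\delta^2/\ln(eN\delta^2)\}^{-2/7}$ |
| Two | $T\le n^\gamma$, $\gamma<1/5$ | $N^{-2/11}+(N\delta^2)^{-2/9}$ |

With two assets, the rate is the same as if cash received independent shocks of size $\delta$. This is so even for $T=2$, when no household ever departs from the identity.

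## 6. Conclusions

The local rank condition of within estimation is not necessary for estimating a marginal effect. Under Assumption A, with small moves and at regular points, it is replaced by a necessary and sufficient bracket condition. When three or more regressors move freely, every identified direction has the rate of a design in which all regressors move.

Some questions remain open. The conditions $s>d/2$ and $T\le n^\gamma$ enter only through Lemma 4, and we do not claim that they are sharp. We have not treated points at which the rank of the within variation or the dimension of $\mathcal L$ changes. Nor have we treated predetermined regressors, adaptation to unknown $s$, or fast computation of (3).

## Appendix

Constants $c$ and $C$ may change from line to line. They do not depend on $n,T,\delta,\kappa$, the pair of dates, or the functions involved. Let

$$
\|g\|_{\mathbf X}^2=\min_{\eta,\tau}\sum_{i,t}\mathbf 1(X_{i,t}\in\mathcal X)\{g(X_{i,t})-\eta_i-\tau_t\}^2,
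$$

$$
\Omega=\sup\{v^\top\nabla g(x):g\in\mathcal H,\ \|g\|_{\mathbf X}\le\sigma\}.
$$

The first lemma is the duality used in [5].

**Lemma 1.** *We have $B(\hat\omega)^2+\sigma^2|\hat\omega|^2\le\Omega^2$. Hence $\mathrm E\{(\hat\beta-\beta)^2\mid\mathbf X\}\le\Omega^2$.*

**Proof.** Since $\mathcal H=-\mathcal H$,

$$
B(\omega)+\sigma|\omega|=\sup_{g\in\mathcal H}\Big\{v^\top\nabla g(x)-\sum_{i,t}\omega_{i,t}g(X_{i,t})+\sigma|\omega|\Big\}.
$$

The expression in braces is convex in $\omega$, affine in $g$, and continuous in each. The set $\mathcal H$ is convex and compact in $C^1$. By the minimax theorem [19], the infimum over $\mathcal W$ and the supremum over $\mathcal H$ can be exchanged.

Now $\|g\|_{\mathbf X}$ is the length of the projection of the array $g(X_{i,t})$ on $\mathcal W$. For fixed $g$, the infimum is therefore $v^\top\nabla g(x)$ if $\|g\|_{\mathbf X}\le\sigma$, and $-\infty$ otherwise. Thus $\inf_\omega\{B(\omega)+\sigma|\omega|\}=\Omega$, which gives the first claim. The second follows from Assumption A(i). $\square$

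We next choose coordinates. Translate $x$ to the origin and replace $z$ by $z-A(x)w$. Then $A(0)=0$ and $\mathcal V(0)=\mathbb R^k\times\{0\}$. We call these the *linear coordinates* and use them for the lower bounds.

For the upper bounds, note that $\nabla\Psi(0)$ annihilates $\mathcal V(0)$. We can therefore replace $d-q$ of the coordinates of $z$ by $\zeta=\Psi-\Psi(0)$ and obtain a chart near the origin. Write $a=(a',\zeta)$, where $a'\in\mathbb R^q$ begins with $w$, and continue to write $z$ for the last $d-k$ coordinates. We work in a closed cube $Q^*$ of this chart, contained in $\mathcal X$.

By (iv), (v) and continuity, $\Phi_{u,\theta}$ preserves $\zeta$ for almost every $\theta$. We discard the other values of $\theta$. In the chart, $\Phi_{u,\theta}$ still has the form (4), with $A(0)=0$, with zero $\zeta$-components in $V$ and $r$, and with $C\kappa$ in place of $\kappa$. The fields $V_j$ and their brackets span the tangent space of every slice $\{\zeta=\text{const}\}$. Volumes and Hölder norms change by bounded factors.

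Cubes denoted by $Q$, with or without further marks, are closed and centered at the origin. Other than $Q^*$ itself, they lie in the interior of $Q^*$. We write $Q\Subset Q'$ if $Q$ lies in the interior of $Q'$. The phrase "for small $\kappa$" refers to a threshold that depends only on the fields, the chart and the cubes. For a pair in $\mathcal P$, a continuous $g$ and $\mu\in\mathbb R$, let

$$
\mathcal E_Q(g,\mu)=\int_Q\int_{\mathcal U}\int\big[g\{\Phi_{u,\theta}(a)\}-g(a)-\mu\big]^2\,d\pi\,du\,da .
$$

The number $\mu$ represents a difference of time effects. Let $\bar g_Q(\zeta)$ be the average of $g$ over the slice of $Q$ at $\zeta$.

**Lemma 2.** *If $Q\Subset Q'$ and $\kappa$ is small, then*

$$
\delta^2\int_Q(g-\bar g_Q)^2+\mu^2\le C\,\mathcal E_{Q'}(g,\mu).
$$

**Proof.** We use two facts from [1, Section 3.2] about smooth fields whose brackets span the tangent space on a connected open subset of $\mathbb R^q$. First, any two points can be joined within the set by finitely many arcs of their flows. Second, from any point there are $q$ successive, arbitrarily short arcs whose endpoint has a nonsingular derivative with respect to the $q$ durations.

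Fix $a_0=(a_0',\zeta_0)$ and $(b_0',\zeta_0)$ in $Q$. For $\mathbf u=(u_1,\dots,u_p)$, start at $a$ and follow the fields $Vu_1,\dots,Vu_p$ for unit time each. Let $F(a,\mathbf u)$ be the first $q$ coordinates of the endpoint.

Take $q$ arcs from $a_0$ as in the second fact, continue to $(b_0',\zeta_0)$ by the first, and subdivide any long arcs. This gives $p$ and $\mathbf u_0$ in the interior of $\mathcal U^p$ with three properties: $F(a_0,\mathbf u_0)=b_0'$, the path stays in the interior of $Q'$, and $\nabla_{\mathbf u}F(a_0,\mathbf u_0)$ has rank $q$. Choose a linear map $\Pi$ such that

$$
(a,\mathbf u)\mapsto\big(a,F(a,\mathbf u),\Pi\mathbf u\big) \tag{A.1}
$$

has an invertible derivative at $(a_0,\mathbf u_0)$.

Let $M=\lfloor1/\delta\rfloor$. Define $F_\theta$ in the same way as $F$, but replace the $l$th flow by $M$ iterations of $\Phi_{u_l,\theta}$. This is Euler's scheme with step $\delta$, for a field perturbed by $O(\kappa)$ in $C^1$. Apply the discrete Gronwall inequality to the iterates and to their derivatives in $(a,\mathbf u)$. It shows that $F_\theta-F=O(\kappa)$ in $C^1$ near $(a_0,\mathbf u_0)$, uniformly in $\theta$. It also shows that, for small $\kappa$, all intermediate points $a_0^*=a,a_1^*,\dots,a_{pM}^*$ lie in $Q'$.

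The inverse function theorem is stable under small $C^1$ perturbations. Hence there are fixed neighborhoods $O$ of $(a_0,\mathbf u_0)$, $O_1$ of $(a_0,b_0')$ and $O_2$ of $\Pi\mathbf u_0$ with the following property. For small $\kappa$, the map (A.1) with $F_\theta$ in place of $F$ has a bounded Jacobian on $O$, and its image of $O$ contains $O_1\times O_2$. Changing variables, telescoping, and using the Cauchy–Schwarz inequality, we obtain

$$
\begin{aligned}
\int_{O_1}\{g(b',\zeta)-g(a)-pM\mu\}^2\,da\,db'
&\le C\int_O\{g(a^*_{pM})-g(a)-pM\mu\}^2\,da\,d\mathbf u\\
&\le CM\sum_{j<pM}\int_O\{g(a^*_{j+1})-g(a^*_j)-\mu\}^2\,da\,d\mathbf u .
\end{aligned}
$$

Each step differs from the identity by a $C\delta$-Lipschitz map. For fixed $\mathbf u$ and $\theta$, the map $a\mapsto a^*_j$ therefore has an inverse with Lipschitz constant at most $(1-C\delta)^{-pM}\le C$. Change variables to $a^*_j$ in each term and average over $\theta$. This yields

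$$
\int_{O_1}\{g(b',\zeta)-g(a',\zeta)-pM\mu\}^2\,da'\,d\zeta\,db'\le C\delta^{-2}\mathcal E_{Q'}(g,\mu). \tag{A.2}
$$

First take $b_0'=a_0'$ and shrink $O_1$ so that it is symmetric in $a'$ and $b'$. The cross term in (A.2) then vanishes, and we get $\mu^2\le C\mathcal E_{Q'}(g,\mu)$. Consequently (A.2) holds at every pair of points with $pM\mu$ removed. Finitely many sets $O_1$ cover the compact set of pairs in $Q$ with a common $\zeta$. Summing over them proves the lemma. $\square$

For $k\ge2$ and $0<h\le1$, put

$$
\ell(h)=\begin{cases}\ln(e/h),&k=2,\\1,&k\ge3,\end{cases}
\qquad\qquad \Gamma(h)=1+\frac{h^2\ell(h)}{\delta^2}.
$$

The next lemma is an inequality of Hardy type. It improves the factor $\delta^{-2}$ of Lemma 2 to $\Gamma(h)$ on thin sets. The brackets enter only through its constant.

**Lemma 3.** *Let $k\ge2$ and $Q\Subset\tilde Q\Subset Q'$, and let $\kappa$ be small. For all $w_0\in\mathbb R^k$ and $0<h\le1$,*

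$$
\int_{Q\cap\{|w-w_0|_\infty\le h\}}(g-\bar g_{\tilde Q})^2\le C\,\Gamma(h)\,\mathcal E_{Q'}(g,\mu).
$$

**Proof.** Let $g_0=g-\bar g_{\tilde Q}$ and $f=\chi g_0$. Here $\chi$ is a fixed smooth cutoff, equal to one on $Q$ and supported in the interior of $\tilde Q$. Define a function on $\mathbb R^k$ by

$$
G(w)=\|f(w,\cdot)\|_{L^2}.
$$

Fix $u$ and $\theta$, and write $\Phi=\Phi_{u,\theta}$. This map sends the section of $\tilde Q$ at $w$ into the section at $w+\delta u$. In the variable $z$ it is injective with Jacobian $1+O(\delta)$. By the contraction principle, its image covers the support of $f(w+\delta u,\cdot)$. Taking norms over the section at $w$, we get

$$
\|f\circ\Phi(w,\cdot)\|_{L^2}=\{1+O(\delta)\}\,G(w+\delta u).
$$

The triangle inequality then gives

$$
|G(w+\delta u)-G(w)|\le\|(f\circ\Phi-f)(w,\cdot)\|_{L^2}+C\delta\,G(w+\delta u).
$$

If the section at $w$ is empty, both values of $G$ vanish. Because $\Phi$ preserves $\zeta$, on $\tilde Q$ we have

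$$
|f\circ\Phi-f|\le|g\circ\Phi-g|+C\delta|g_0| .
$$

Square, integrate, and apply Lemma 2 to $\tilde Q\Subset Q'$. With $\mathcal E=\mathcal E_{Q'}(g,\mu)$, the result is

$$
\int\!\!\int_{\mathcal U}\{G(w+\delta u)-G(w)\}^2\,du\,dw+\delta^2\int G^2\le C\mathcal E .
$$

Since $\int_{\mathcal U}|e^{\mathrm i\delta\xi^\top u}-1|^2du\asymp\min(1,\delta^2|\xi|^2)$, Plancherel's theorem gives

$$
\int\{\min(1,\delta^2|\xi|^2)+\delta^2\}\,|\hat G(\xi)|^2\,d\xi\le C\mathcal E .
$$

Write $G=G_1+G_2$, where $G_1$ has frequencies $|\xi|\le1/h$ and $G_2$ has the rest. Then $\int G_2^2\le C(1+h^2/\delta^2)\mathcal E$. By the Cauchy–Schwarz inequality,

$$
\sup G_1^2\le C\mathcal E\int_{|\xi|\le1/h}\Big\{1+\frac1{\delta^2(1+|\xi|^2)}\Big\}\,d\xi\le Ch^{-k}\,\Gamma(h)\,\mathcal E .
$$

Integrating $G^2$ over $\{|w-w_0|_\infty\le h\}$ completes the proof. $\square$

We also need an elementary inequality. Let $I\subset\mathbb R^k$ be a cube of half-side $b\ge\delta$, and let $\bar f_I$ be the average of $f$ over $I$. Then

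$$
\int_I(f-\bar f_I)^2\le C\,\frac{b^2}{\delta^2}\int_I\int_{\mathcal U}\{f(w+\delta u)-f(w)\}^2\,du\,dw. \tag{A.3}
$$

To prove it, join two points of $I$ by $M=\lceil2b/\delta\rceil$ equal steps $\delta u$ and apply the Cauchy–Schwarz inequality. In each term, change variables from the two endpoints to $u$ and the starting point of the step. The Jacobian is $(M\delta)^k\asymp b^k$.

The last lemma passes from the population to the sample. Let

$$
S_{t,t'}(g,\mu)=\sum_i\mathbf 1(X_{i,t},X_{i,t'}\in\mathcal X)\{g(X_{i,t'})-g(X_{i,t})-\mu\}^2 .
$$

**Lemma 4.** *Fix a cube $Q_0$ and let $\kappa$ be small, with a threshold that may also depend on $s$ and $\gamma$. With probability $1-o(1/N)$,*

$$
\mathcal E_{Q_0}(g,\mu)\le C\{S_{t,t'}(g,\mu)/n+1/N\}
$$

*simultaneously for all $(t,t')\in\mathcal P$, $g\in\mathcal H$ and $|\mu|\le2L$.*

**Proof.** Define $\alpha>0$ by $2\alpha=1-(1+\gamma)d/(2s)$, and let $J=\lceil(1+\gamma)/\alpha\rceil$. Fix cubes $Q_0\Subset\dots\Subset Q_J$ and write $\mathcal E_j=\mathcal E_{Q_j}$.

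Divide $Q^*$ into congruent cubic cells of side $h_*\asymp N^{-1/(2s)}$. Let $\mathcal S$ be the space of continuous functions that are polynomials on each cell, of degree at most $\lceil s\rceil$ in each coordinate. Then $\dim\mathcal S\le Ch_*^{-d}\le Cn^{1-2\alpha}$. Every $g\in\mathcal H$ has a Lagrange interpolant $p\in\mathcal S$ with

$$
\sup_{Q^*}|g-p|\le Ch_*^s\le CN^{-1/2}. \tag{A.4}
$$

We claim that, for $j<J$, $p\in\mathcal S$, $a\in Q_j$ and all $u,\theta,\mu$,

$$
[p\{\Phi_{u,\theta}(a)\}-p(a)-\mu]^2\le\Lambda\,\mathcal E_{j+1}(p,\mu),\qquad\Lambda=Cn^{1-2\alpha}\ln n. \tag{A.5}
$$

Consider the cells that meet the segment from $a$ to $\Phi_{u,\theta}(a)$. For small $\kappa$ and large $n$, they lie in a fixed cube in the interior of $Q_{j+1}$. If $k\ge2$, Lemma 3 provides $p_0=p-\bar p(\zeta)$, where $\bar p$ is a slice average, such that on each of these cells

$$
\int_{\text{cell}}p_0^2\le C\Big(1+\frac{h_*^2\ln n}{\delta^2}\Big)\mathcal E_{j+1}(p,\mu).
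$$

If $k=1$, then $q=1$ and $\Phi_{u,\theta}(w,\zeta)=(w+\delta u,\zeta)$. The same bound then follows from (A.3), applied to the interval of half-length $\delta+h_*$ centered at the first coordinate of $a$, together with the bound on $\mu^2$ in Lemma 2.

In both cases $p_0$ is a polynomial of bounded degree on each of these cells. By equivalence of norms,

$$
\sup_{\text{cell}}\big(p_0^2+h_*^2|\nabla p_0|^2\big)\le Ch_*^{-d}\int_{\text{cell}}p_0^2 .
$$

The functions $p$ and $p_0$ have the same increment along the segment, whose length is $O(\delta)$. The square of that increment is therefore at most

$$
C\min\Big(1,\frac{\delta^2}{h_*^2}\Big)\,h_*^{-d}\Big(1+\frac{h_*^2\ln n}{\delta^2}\Big)\mathcal E_{j+1}(p,\mu)\le Ch_*^{-d}(\ln n)\,\mathcal E_{j+1}(p,\mu).
$$

Together with the bound on $\mu^2$ in Lemma 2, this proves (A.5).

Consider the image of $da\,du\,d\pi$, restricted to $a\in Q_j$, under the map to $(a,\Phi_{u,\theta}(a))$. By (iv), a fixed multiple $c_0$ of this measure has a density $\varphi_j\le1$ with respect to the law of $(X_t,X_{t'})$. On $\mathcal S\times\mathbb R$, define the iid quadratic forms

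$$
Y_i(p,\mu)=\varphi_j(X_{i,t},X_{i,t'})\{p(X_{i,t'})-p(X_{i,t})-\mu\}^2 .
$$

Their mean is $c_0\mathcal E_j$, and $Y_i\le\Lambda\mathcal E_{j+1}$ almost surely. With $\vartheta=n^{-\alpha}$, the form $Y_i+\vartheta\mathcal E_{j+1}$ is thus at most $1+\Lambda/\vartheta$ times its own mean.

The matrix Chernoff inequality [22] states the following. If iid positive semidefinite matrices of order $D$ have mean $I$ and are bounded by $RI$, then the average of $n$ of them is at least $I/2$, except with probability at most $De^{-n/(8R)}$. We apply it modulo the null space of the mean, and write $\bar Y$ for the average of the $Y_i$. Except with probability $Cn\exp(-cn^\alpha/\ln n)$,

$$
c_0\,\mathcal E_j\le2\bar Y+\vartheta\,\mathcal E_{j+1}\qquad\text{on }\mathcal S\times\mathbb R .
$$

A union bound over $j<J$ and at most $n^{2\gamma}$ pairs leaves a failure probability $o(1/N)$.

Now let $p$ be the interpolant of $g$. By (A.4), $\bar Y(p,\mu)\le2S_{t,t'}(g,\mu)/n+C/N$ for every $j$. Also $\mathcal E_J(p,\mu)\le C$ and $\vartheta^J\le1/N$. Iterating over $j$ gives the asserted bound for $\mathcal E_0(p,\mu)$. A second use of (A.4) transfers it to $g$. $\square$

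**Proof of Theorem 1.** We prove the upper bounds first. The upper bound in (a) is trivial. For (b) and (c) it suffices to bound $\mathrm E\,\Omega^2$, by Lemma 1. Since $\Omega\le C$ always and $\rho^2\ge1/N$, we may work on the event of Lemma 4.

Take $g\in\mathcal H$ with $\|g\|_{\mathbf X}\le\sigma$. For any $T_i\le T$ numbers, the sum of squared deviations from their mean equals $1/(2T_i)$ times the sum of squared differences over ordered pairs. Hence

$$
\sigma^2\ge\frac1{2T}\sum_{(t,t')\in\mathcal P}\min_\mu S_{t,t'}(g,\mu).
$$

Each minimum is attained at some $|\mu|\le2L$, and for at least one pair it is at most $2C_0\sigma^2/T$. For that pair, Lemmas 4 and 2 give

$$
\mathcal E_{Q_0}(g,\mu)+\mu^2\le C/N. \tag{A.6}
$$

Let $K$ be a smooth kernel on $[-1,1]^d$ that vanishes near the boundary, integrates to one, and has zero moments of orders $1,\dots,\lceil s\rceil$. Smoothing $\partial_lg$ with $K$ at bandwidth $h$ changes it by $O(h^{s-1})$. Integration by parts then shows that, for any $f$ not depending on the $l$th coordinate,

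$$
|\partial_lg(a)|\le Ch^{s-1}+Ch^{-1-d/2}\|g-f\|_{L^2(a+[-h,h]^d)}. \tag{A.7}
$$

Suppose that $k\ge2$. Take $f$ to be the slice average in Lemma 3, with $Q'=Q_0$. For $l\le q$, for $a$ in a fixed cube about the origin, and for $h$ below a small constant $h_0$, we obtain

$$
|\partial_lg(a)|^2\le C\Big\{h^{2s-2}+\frac1{Nh^{d+2}}+\frac{\ell(h)}{N\delta^2h^d}\Big\}. \tag{A.8}
$$

Choose

$$
h=h_0\max\{N^{-1/(2s+d)},\lambda^{-1/(2s+d-2)}\}, \tag{A.9}
$$

with $\lambda=N\delta^2$ if $k\ge3$ and $\lambda=N\delta^2/\ln(eN\delta^2)$ if $k=2$. In the latter case $\ell(h)\le C\ln(eN\delta^2)$. In both cases the right side of (A.8) is $O\{\rho(\lambda)^2\}$. Since $\mathcal L(x)$ corresponds to the first $q$ coordinates, this proves the upper bound in (c), and in (b) for $k\ge3$.

It remains to treat $k\le2$ and $v\in\mathcal V(x)$, which corresponds to $l\le k$. Use (A.9) with $\lambda=N\delta^2$. Put $b=h+\delta$ and $I=[-b,b]^k\times[-h,h]^{d-k}$. We claim that

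$$
\frac{b^2}{\delta^2}\int_I\int_{\mathcal U}\{g(w+\delta u,z)-g(w,z)\}^2\,du\,dw\,dz\le Ch^{2s+d}, \tag{A.10}
$$

unless $k=2$ and $\delta^2\ge h^2\ell(h)$. In that exceptional case, (A.8) already gives $|\partial_lg(0)|\le Ch^{s-1}$.

For $k=1$, (A.10) follows from (A.6), because $b^2/(N\delta^2)\le Ch^{2s+d}$.

For $k=2$ we now have $b\le2h\ell(h)^{1/2}$. Since $A(0)=0$ and $\kappa\le C_0\delta$, for $a\in I$ the points $\Phi_{u,\theta}(a)$ and $(w+\delta u,z)$ are at distance $O(\delta b)$. They lie in the same slice, where (A.8) bounds the derivatives of $g$ by $Ch^{s-1}\ell(h)^{1/2}$. Using (A.6), the left side of (A.10) is thus at most

$$
C\frac{b^2}{N\delta^2}+Cb^6h^{d-2}h^{2s-2}\ell(h)\le Ch^{2s+d}\{1+h^2\ell(h)^4\}\le Ch^{2s+d}.
$$

This proves the claim. Apply (A.3) for each $z$, and then (A.7) with $f(z)$ the average of $g(\cdot,z)$ over $[-b,b]^k$. We get $|\partial_lg(0)|\le Ch^{s-1}$ for $l\le k$, which completes the upper bounds.

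We turn to the lower bounds, in the linear coordinates. For (a), let $g$ be a small multiple of a component of $\Psi$ with $v^\top\nabla g(0)\ne0$. By (v), $g(X_{i,t})$ takes a single value over the dates at which individual $i$ is in $\mathcal X$. Subtracting this value from $\eta_i$ shows that $m=g$ and $m=0$ generate the same outcomes in $\mathcal X$.

For (b) and (c), take iid $\mathcal N(0,\sigma^2)$ errors independent of $\mathbf X$, and $\tau=0$. Compare $(m,\eta_i)=(0,0)$ with $(m,\eta_i)=(g,-T^{-1}\sum_tg(X_{i,t}))$. If only outcomes with regressors in a set $S$ are used, Jensen's inequality bounds the Kullback–Leibler divergence by

$$
\frac N{2\sigma^2}\max_{t,t'}\mathrm E\big[\{g(X_{t'})-g(X_t)\}^2\,\mathbf 1(X_t\in S)\big]. \tag{A.11}
$$

When $g\in\mathcal H$ and (A.11) is bounded, Le Cam's two-point bound [23, Theorem 2.2] shows that the maximal root mean squared error is at least $c|v^\top\nabla g(0)|$. Here we take $S=\mathbb R^d$.

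Fix a compact neighborhood $\mathcal X_0\subset\mathcal X$ of the origin, contained in the unit ball. Let $g$ be smooth and supported in $\mathcal X_0\cap\{|a|\le\varrho\}$, where $\kappa\le\varrho\le1$. We claim that

$$
\mathrm E\{g(X_{t'})-g(X_t)\}^2\le C\min\Big\{\int g^2,\ \ \delta^2\int\big(|\nabla_wg|^2+\varrho^2|\nabla_zg|^2\big)\Big\}. \tag{A.12}
$$

The first bound is immediate from (iii). For the second, let $D=\mathrm{diag}(\delta I_k,\delta\varrho I_{d-k})$. We use the pointwise inequality [8]

$$
|f(a)-f(b)|\le C|a-b|\{\mathsf M|\nabla f|(a)+\mathsf M|\nabla f|(b)\},
$$

where $\mathsf M$ is the Hardy–Littlewood maximal operator, which is bounded on $L^2$. Applied to $f=g(D\,\cdot)$, it gives a function $\mathcal M$ such that

$$
|g(a)-g(b)|\le|D^{-1}(a-b)|\{\mathcal M(a)+\mathcal M(b)\},\qquad\int\mathcal M^2\le C\int|D\nabla g|^2 .
$$

Suppose that both $X_t$ and $X_{t'}$ lie in $\mathcal X$, and that at least one lies in the support of $g$. Then $|A(X_t)|\le C(\varrho+|\Delta X|)$. By (2) and $\delta\le\kappa\le\varrho$,

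$$
|D^{-1}\Delta X|^2\le C\Big\{1+\frac{|\Delta X|^4}{\delta^4}+\frac{|e_{t,t'}|^2}{\kappa^2\delta^2}\Big\}.
$$

The same holds with the dates exchanged. By (iii), this event contributes at most $C\int\mathcal M^2$.

Suppose instead that one point is in the support of $g$ and the other is outside $\mathcal X$. Then $|\Delta X|\ge c$. By (iii) and Friedrichs' inequality, this event contributes at most $C\delta^4\int g^2\le C\delta^2\int|\nabla_wg|^2$. This proves (A.12).

Now take $g=ch^s\phi(\cdot/h)$, where $\phi$ is a fixed smooth function with small support and $v^\top\nabla\phi(0)=1$. Let $h=\max\{N^{-1/(2s+d)},(N\delta^2)^{-1/(2s+d-2)}\}$ and $\varrho=1$. Then $g\in\mathcal H$, and (A.12) is at most

$$
C\min(h^{2s+d},\delta^2h^{2s+d-2})\le C/N .
$$

Hence $\mathcal R(v)\ge c\rho(N\delta^2)$ for every $v$ and $k$. This proves (b).

For (c), let $\lambda=N\delta^2/\ln(eN\delta^2)$ and $h=\lambda^{-1/(2s+d-2)}$. If $\lambda$ is bounded or $h\le N^{-1/(2s+d)}$, the bound just proved suffices. Otherwise $h$ is small and $\ln(1/h)\asymp\ln(eN\delta^2)$. Moreover, $Nh^{2s+d}>1$ gives $\delta^2\le Ch^2\ln(1/h)$, and so $\kappa\le h^{3/4}$.

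Let $\chi_0$ be smooth, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. Put

$$
\chi(w)=\chi_0\Big\{\frac{4\ln(|w|/h)}{\ln(1/h)}\Big\},\qquad g(w,z)=ch^s\chi(w)\phi(z/h).
$$

Here $\phi$ is smooth and supported in the unit ball of $\mathbb R^{d-2}$, and its derivative at zero along the $z$-part of $v$ is one. That part of $v$ is nonzero because $v\notin\mathcal V(x)$.

The function $\chi$ equals one for $|w|\le h$ and vanishes for $|w|\ge h^{3/4}$. Its derivatives of order $j$ are $O(h^{-j})$, and $\int|\nabla\chi|^2\le C/\ln(1/h)$. Thus $g\in\mathcal H$ and $v^\top\nabla g(0)=ch^{s-1}$. With $\varrho=2h^{3/4}$, the second bound in (A.12) is at most

$$
C\delta^2h^{2s+d-2}\Big\{\frac1{\ln(1/h)}+\frac{\varrho^4}{h^2}\Big\}\le\frac{C\delta^2}{\lambda\ln(1/h)}\le\frac CN .
$$

Hence $\mathcal R(v)\ge ch^{s-1}$, which proves (c). $\square$

**Proof of (5).** Let $\psi$ be a smooth, compactly supported function that agrees on $\mathcal X$ with a component of $\Psi$ satisfying $v^\top\nabla\psi(x)\ne0$. Take $g=\nu\psi$ with $0<\nu\le c$. Since $\nabla\psi^\top V=0$ on $\mathcal X$, for $X_t\in\mathcal X$ we have

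$$
|g(X_{t'})-g(X_t)|\le C\nu(|e_{t,t'}|+|\Delta X|^2).
$$

With $S=\mathcal X$, (A.11) is at most $CN\nu^2\kappa^2\delta^2$. Choose $\nu=c\min\{1,(N\kappa^2\delta^2)^{-1/2}\}$. $\square$

**Proof of Proposition 1.** In the linear coordinates, take $g=\nu z_j$, where $0<\nu\le c$ and the $z_j$-component of $v$ is nonzero. Let $S$ be the window. For $X_t\in S$, (2) gives

$$
|g(X_{t'})-g(X_t)|\le C\nu(b|\Delta W|+|e_{t,t'}|).
$$

By (iii), (A.11) is at most $CN\nu^2\delta^2b^d(b+\kappa)^2$. Taking the largest $\nu\le c$ for which this is bounded gives the first assertion.

In the setting of Corollary 1, let $-\eta_i$ instead be the average of $g(X_{i,t})$ over the dates at which $X_{i,t}\in S$. Only individuals with both dates in $S$ then contribute to the divergence. For them,

$$
|Z_2-Z_1|=|A(X_1)(W_2-W_1)|\le Cb^2 .
$$

The divergence is therefore at most $Cn\nu^2b^{d+4}$, which gives the second assertion. $\square$
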